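# Dense families of reproducing and solid Bishop-Phelps cones given by an equation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ha and Jahn observed that, in every Banach space, the norm-one functionals $\ell$ with a nontrivial Bishop-Phelps cone $C(\ell)=\{x:\ell(x)=\|x\|\}$ are dense in the dual sphere. By renorming, they also obtained one such cone with interior points. We ask how far these two results can be improved at the same time. We prove that every separable real Banach space, and also $l_\infty$, has equivalent norms, arbitrarily close to the given one, for which the functionals with a reproducing cone are norm dense in the dual sphere. No such norm exists on $l_1(\Gamma)$ for uncountable $\Gamma$. Density of the functionals whose cone has interior points can be achieved by renorming exactly when the Mazur intersection property can. Finally, in dimension at least two, the functionals with a reproducing cone always form a meagre set, and those with a nontrivial nonreproducing cone are always dense.

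## 1. Introduction

Bishop-Phelps cones (BP cones) serve as ordering and constraint cones in optimization. Ha and Jahn [9] studied those given by an equation,
$$C(\ell)=\{x\in X:\ell(x)=\|x\|\},\qquad \ell\in X^*,\ \|\ell\|=1 .$$
Such a cone is *nontrivial* if it differs from $\{0\}$, *reproducing* if $C(\ell)-C(\ell)=X$, and *solid* if it has interior points. Each property is stronger than the preceding one.

By the Bishop-Phelps theorem [3], the functionals with a nontrivial cone are dense in the dual sphere [9, Theorem 2.1]. At the other end of the scale, every infinite dimensional Banach space can be renormed to have a solid cone [9, Theorem 4.2]. In $l_1$ with its usual norm, no cone $C(\ell)$ is solid, and only sequences of signs give reproducing ones [9, Section 5.1].

**We ask whether, after renorming, the reproducing or the solid cones can be as plentiful as the nontrivial ones.**

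Related notions appear in Banach space theory under other names. Functionals with a reproducing cone are the weak\*-unitaries of $X^*$; see [1, 8] for their theory and for renormings with prescribed extremal behaviour at a point, and [12] for numerical aspects. Partington's renorming with property $\beta$ [15] gives a norming family of functionals with solid cones, but this family is uniformly separated. In $\mathbb R^n$, smooth bodies with dense facets and dense facet normals were constructed by Barov [2]. The Mazur intersection property amounts to density of the weak\* denting points in the dual sphere [7]; see [6, 11] for renormings with this property. It forces a separable space to have a separable dual, so it gives no information about $l_1$, $L^1_{[0,1]}$ or $C_{[0,1]}$. We know of no earlier density theorem for weak\*-unitaries in such spaces.

**The results** concern real Banach spaces of dimension at least two.

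- If $X$ is separable or isomorphic to $l_\infty$, an arbitrarily small change of the norm makes the functionals with a reproducing cone dense in the dual sphere (Theorem 4.1). This is the main result. It covers all the classical spaces considered in [9].
- The same can be done for solid cones if and only if $X$ has an equivalent norm with the Mazur intersection property (Theorem 3.1).
- "Dense" cannot be improved to "residual", and the nontrivial cones are never all reproducing (Theorem 5.1). The main result fails for $l_1(\Gamma)$ with $\Gamma$ uncountable (Theorem 5.2).

Section 2 contains a general renorming theorem. We apply it to solid cones in Section 3 and to reproducing cones in Section 4. The negative results are in Section 5.

## 2. Sharp sets of functionals and a renorming theorem

In this section, we reduce the construction of norms to the construction of certain subsets of the dual space.

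Throughout, $X$ is a real Banach space with $\dim X\ge2$, closed unit ball $B_X$ and dual unit sphere $S_{X^*}$. Density always refers to the norm topology. By a *ball* we mean the closed unit ball $B$ of an equivalent norm, and we write
$$N_B(f):=\sup_{x\in B}f(x),\qquad F_B(f):=\{x\in B:f(x)=N_B(f)\}.$$
If $N_B(\ell)=1$, the cone $C(\ell)$ of this norm is generated by the face $F_B(\ell)$. The norm is *$(1+\varepsilon)$-equivalent* to the original one if $B_X\subset B\subset(1+\varepsilon)B_X$.

**Definition 2.1.** A norm is *densely reproducing* (*densely solid*) if the functionals $\ell$ for which $C(\ell)$ is reproducing (solid) are dense in its dual unit sphere.

**Definition 2.2.** Let $c>0$. A bounded set $V\subset X^*$ is *$c$-sharp* if for every $v\in V$ and every weak\* neighbourhood $O$ of $v$ there is $u\in B_X$ with
$$(v-g)(u)\ge c\quad\text{for all } g\in V\setminus O .$$
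It is *strongly $c$-sharp* if for every $v\in V$ one vector $u\in B_X$ works for all $g\in V\setminus\{v\}$. We omit $c$ when its value is irrelevant.

Sharpness and strong sharpness pass to subsets and positive multiples, and they do not depend on the equivalent norm. Strong sharpness is a uniform version of the slice conditions used in locally uniformly rotund renorming [14].

The first lemma adapts Bishop's construction of peak functions; compare [5, Section II.11].

**Lemma 2.1.** *Let $V$ be $c$-sharp, $v\in V$ and $r>0$. Let $\varphi:V\to[-r,\infty)$ be weak\* lower semicontinuous with $\varphi(v)=0$. Then there is $u\in X$ with $\|u\|\le 2r/c$ and $(g-v)(u)\le\varphi(g)$ for all $g\in V$.*

*Proof.* We may take $r=1$. Put $D:=1+2\operatorname{diam}(V)/c$ and $s:=D/(D+1)$, so that $(1-s)D=s$. Recursively choose relative weak\* neighbourhoods $O_0\supset O_1\supset\cdots$ of $v$ in $V$ and vectors $u_n$ with $\|u_n\|\le2/c$, such that the functions $a_n(g):=(g-v)(u_n)$ satisfy
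$$(1-s)\sum_{j<n}s^ja_j\le\varphi+s^{n+1}\ \text{ on }O_n,\qquad a_n\le-2\ \text{ on }V\setminus O_n .$$
The set $O_n$ exists by lower semicontinuity at $v$, and then $u_n$ exists by sharpness.

Let $u:=(1-s)\sum_{j\ge0}s^ju_j$. If $g\notin O_0$, then $(g-v)(u)\le-2$. If $g\in O_n\setminus O_{n+1}$, then
$$(g-v)(u)\le\varphi(g)+s^{n+1}+(1-s)s^nD-2s^{n+1}=\varphi(g).$$
If $g$ lies in every $O_n$, let $n\to\infty$ in the first inequality. □

Fix an injective linear map $E$ from the Euclidean plane $(\mathbb R^2,|\cdot|)$ into $X$ with $\|E\|\le1$. Its adjoint $T:X^*\to\mathbb R^2$ is onto and weak\* continuous.

**Lemma 2.2.** *Suppose that a countable union of (strongly) sharp sets is dense in $X^*$. Then there are nonempty (strongly) sharp sets $V_1,V_2,\dots$ with dense union, and pairwise linearly independent vectors $a_1,a_2,\dots\in\mathbb R^2$, such that $Tg=a_k$ for all $g\in V_k$.*

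*Proof.* Let $S$ be a linear right inverse of $T$. For each given set, with constant $c$, and each integer $m\ge4/c$, split the set into finitely many nonempty pieces whose images under $T$ have diameter less than $1/(2m\|S\|)$. Enumerate all these pieces as $P_k$, with corresponding constants $c_k$ and $m_k$.

Choose $a_k\ne0$, not parallel to an earlier $a_j$, within $1/(m_k\|S\|)$ of every point of $T(P_k)$. The map $\Phi_k(g):=g+S(a_k-Tg)$ is weak\* continuous and moves the points of $P_k$ by at most $1/m_k\le c_k/4$. Taking preimages of neighbourhoods shows that $V_k:=\Phi_k(P_k)$ is (strongly) $c_k/2$-sharp. The union is dense because $m$ takes arbitrarily large values. □

**Lemma 2.3.** *Let $(V_k)$ be as in Lemma 2.2, let $B$ be a ball, $k\in\mathbb N$ and $\eta>0$. There is a ball $B'$ with $B\subset B'\subset B+3\eta B_X$ and the following properties.*

*(i) For each $j<k$ there is $d_j\in\eta B_X$ with $F_B(v)+d_j\subset F_{B'}(v)$ for all $v\in V_j$.*

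*(ii) For $v\in V_k$, the set $F_{B'}(v)-F_{B'}(v)$ contains a neighbourhood of $0$ in $\ker v$. If $V_k$ is strongly sharp, then $F_{B'}(v)$ contains a translate of such a neighbourhood.*

*Proof.* Write $N:=N_B$, $W:=V_1\cup\dots\cup V_k$ and $d_j:=\eta E(a_j/|a_j|)$. Define
$$B':=\{x\in\operatorname{cl}(B+2\eta B_X):\ |g(x)|\le N(g)+\eta|Tg|\ \text{ for all }g\in W\}.$$
This ball contains $B$ and $B+d_j$ for $j\le k$. Hence $N_{B'}(g)=N(g)+\eta|a_j|$ for $g\in V_j$, and (i) follows.

There is $\rho\in(0,\eta]$ such that
$$b\in B,\quad \|y\|\le\rho,\quad g(b+y)\le N(g)\ \text{ for all }g\in V_k\quad\Longrightarrow\quad b+y+d_k\in B'. \tag{1}$$
Indeed, the hypothesis gives the required upper bound for $g(b+y+d_k)$ when $g\in V_k$. The other constraints follow, for small $\rho$, from the boundedness of $W$ and the estimates
$$-g(b+y+d_k)\le N(g)+\rho\|g\|-\eta|a_k|\qquad(g\in V_k),$$
$$|g(b+y+d_k)|\le N(g)+\rho\|g\|+\eta\frac{|\langle a_j,a_k\rangle|}{|a_k|}\qquad(g\in V_j,\ j<k),$$
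because $|\langle a_j,a_k\rangle|<|a_j||a_k|$.

Let $V_k$ be $c$-sharp, $R:=\sup_{g\in V_k}\|g\|$ and $e:=Ea_k/|a_k|^2$. Then $g(e)=1$ on $V_k$. Choose $r>0$ with
$$4r/c+(r+4Rr/c)\|e\|+r/R\le\rho .$$
Given $v\in V_k$, take $b\in B$ with $t:=N(v)-v(b)\le r$. For $w\in\ker v$ with $\|w\|\le r/R$, the function
$$\varphi_w(g):=N(g)-g(b)-t-|g(w)|$$
is weak\* lower semicontinuous, vanishes at $v$ and is at least $-2r$ on $V_k$. Lemma 2.1 provides $u$ with $\|u\|\le4r/c$ and $(g-v)(u)\le\varphi_w(g)$ on $V_k$.

Put $y_\pm:=u+(t-v(u))e\pm w$. Then $\|y_\pm\|\le\rho$, and for $g\in V_k$,
$$g(b+y_\pm)=g(b)+(g-v)(u)+t\pm g(w)\le N(g),$$
with equality for $g=v$. By (1), both points $b+y_\pm+d_k$ lie in $F_{B'}(v)$. Their difference is $2w$.

If $V_k$ is strongly $c$-sharp, there is $u$ with $\|u\|\le 2r/c$ and $(g-v)(u)\le-2r$ on $V_k\setminus\{v\}$. This vector works for all $w$ at once, which gives the last assertion. □

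**Theorem 2.1.** *If a countable union of sharp sets is dense in $X^*$, then for every $\varepsilon>0$ there is a $(1+\varepsilon)$-equivalent densely reproducing norm on $X$. If the sets are strongly sharp, the norm can be chosen densely solid. If $X$ is separable, it can in addition be chosen Gâteaux smooth.*

*Proof.* Take $(V_k)$ from Lemma 2.2 and $\eta_k>0$ with $3\sum_k\eta_k\le\varepsilon/2$. Starting from $B_0:=B_X$, obtain $B_k$ from $B_{k-1}$ by Lemma 2.3 with $\eta=\eta_k$. Let $B:=\operatorname{cl}\bigcup_kB_k$. Then $B_X\subset B\subset(1+\varepsilon/2)B_X$ and $N_B=\lim_kN_{B_k}$.

Let $v\in V_j$, and let $d^{(k)}$, $k>j$, be the vectors given for $V_j$ by Lemma 2.3(i) at step $k$. For $x\in F_{B_j}(v)$ we have $x+\sum_{j<k\le m}d^{(k)}\in F_{B_m}(v)$. Letting $m\to\infty$, we see that $F_B(v)$ contains a translate of $F_{B_j}(v)$.

Put $\ell:=v/N_B(v)$. By Lemma 2.3(ii), the subspace $C(\ell)-C(\ell)$ contains $\ker\ell$ and a point outside it, so it equals $X$. In the strongly sharp case, $F_B(v)$ has an interior point relative to the hyperplane $\{\ell=1\}$, so $C(\ell)$ is solid. These functionals $\ell$ are dense in the new dual sphere.

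Finally, let $X$ be separable and let $(w_n)$ be dense in $B_X$. The set $K:=\{\sum_n2^{-n}\alpha_nw_n:\alpha\in B_{l_2}\}$ is compact and contained in $B_X$. Replace $B$ by $B+\frac\varepsilon2K$. Each new face contains a translate of the old one. The new dual norm
$$N_B(g)+\tfrac\varepsilon2\Big(\sum_n4^{-n}g(w_n)^2\Big)^{1/2}$$
is strictly convex, so the new norm is Gâteaux smooth. □

## 3. Solid BP cones given by an equation and the Mazur intersection property

In this section, we characterize the spaces that admit a densely solid norm.

A norm has the *Mazur intersection property* (MIP) if every bounded closed convex set is an intersection of closed metric balls. By [7, Theorem 2.1], this holds if and only if the weak\* denting points of $B_{X^*}$ are dense in $S_{X^*}$. These are the points that lie in weak\* open slices of $B_{X^*}$ of arbitrarily small diameter.

**Theorem 3.1.** *The following assertions are equivalent.*

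*(i) $X$ has an equivalent densely solid norm.*

*(ii) $X$ has an equivalent norm with the MIP.*

*(iii) A countable union of strongly sharp sets is dense in $X^*$.*

*(iv) For every $\varepsilon>0$, $X$ has a $(1+\varepsilon)$-equivalent densely solid norm.*

*If $X$ is separable, they hold if and only if $X^*$ is separable.*

*Proof.* (i)⇒(ii). Work with the densely solid norm. Suppose that $x_0+\rho B_X\subset C(\ell)$ with $\|x_0\|=1$ and $\rho>0$. For $g\in B_{X^*}$ and $\|y\|\le\rho$ we have $g(x_0+y)\le\ell(x_0+y)$. Hence $\rho\|g-\ell\|\le1-g(x_0)$, and $\ell$ is a weak\* denting point.

(ii)⇒(iii). Work with the MIP norm. Let $D_{n,m}$ consist of those $v\in S_{X^*}$ for which some $u\in B_X$ satisfies $(v-g)(u)\ge1/m$ whenever $g\in B_{X^*}$ and $\|g-v\|\ge1/n$. For each $n$, every weak\* denting point belongs to some $D_{n,m}$. A maximal $1/n$-separated subset $V_{n,m}$ of $D_{n,m}$ is strongly $1/m$-sharp, and every point of $D_{n,m}$ is within $1/n$ of it. The positive rational multiples of the sets $V_{n,m}$ therefore have dense union.

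Theorem 2.1 gives (iii)⇒(iv), and (iv)⇒(i) is clear.

If $X^*$ is separable, (iii) holds because singletons are strongly sharp. Conversely, distinct solid cones have disjoint interiors. A separable space thus has only countably many of them, and (i) makes $X^*$ separable. □

The implication (iii)⇒(ii) also describes MIP renormability without reference to a particular norm. The residuality of MIP norms, when one exists, is due to Georgiev [6].

## 4. Reproducing BP cones given by an equation in separable spaces and in $l_\infty$

This section contains the main result. In contrast to Theorem 3.1, it puts no restriction on the dual of a separable space.

**Theorem 4.1.** *Let $X$ be separable or isomorphic to $l_\infty$, and let $\varepsilon>0$. Then $X$ has a $(1+\varepsilon)$-equivalent densely reproducing norm. In the separable case, this norm can be chosen Gâteaux smooth.*

Call a subset of $X^*$ a *$\delta$-net* if every point of $B_{X^*}$ is within $\delta$ of it. By Theorem 2.1 and scaling, it suffices to find, for arbitrarily small $\delta>0$, countably many sharp sets whose union is a $\delta$-net. If $X^*$ is separable, singletons will do. The other cases are treated below. In each of them we perturb a functional slightly, so that it records its own position in the weak\* topology.

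### 4.1. Separable spaces not containing $l_1$

Let $\mathcal T$ be the tree of finite $0$-$1$ sequences, $\Delta:=\{0,1\}^{\mathbb N}$, and $\Delta_t:=\{\sigma\in\Delta:\sigma\text{ extends }t\}$. We use two known results.

*Stegall [17, Theorem 1].* If $X$ is separable and $X^*$ is not, there are a weak\* continuous map $\sigma\mapsto h_\sigma$ from $\Delta$ into $S_{X^*}$ and vectors $x_t\in2B_X$, $t\in\mathcal T$, with
$$|h_\sigma(x_t)-\mathbf 1_{\Delta_t}(\sigma)|\le1/8\quad\text{for all }\sigma,t. \tag{2}$$

*Stern [18].* For every bounded family $(x_t)_{t\in\mathcal T}$ in a Banach space there is an order embedding $\vartheta:\mathcal T\to\mathcal T$ such that, along each branch, $(x_{\vartheta(t)})$ is weakly Cauchy or equivalent to the unit vector basis of $l_1$.

**Proposition 4.1.** *Let $X$ be separable, with nonseparable dual and without a copy of $l_1$. For every $\delta>0$ there are countably many sharp sets whose union is a $\delta$-net.*

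*Proof.* Apply Stern's theorem to Stegall's vectors. Replace $x_t$ by $x_{\vartheta(t)}$, and $h_\sigma$ by the functional belonging to the branch $\bigcup_n\vartheta(\sigma|n)$. This preserves continuity and (2), and now $(x_t)$ is weakly Cauchy along every branch.

For $s\in\mathcal T$ and $q\in\mathbb Q$, consider the weak\* compact metrizable set
$$K_{s,q}:=\{f\in B_{X^*}:|f(x_t)-q|\le\delta/8\ \text{ for all }t\succeq s\}.$$
These sets cover $B_{X^*}$. Otherwise, for some $f$, every node $s$ would have an extension $t$ with $|f(x_t)-f(x_s)|>\delta/16$. Iterating would give a branch along which $f(x_t)$ diverges.

For each nonempty $K_{s,q}$ choose a continuous surjection $\pi:\Delta_s\to K_{s,q}$, and put
$$v_\sigma:=\pi(\sigma)+\delta h_\sigma,\qquad V_{s,q}:=\{v_\sigma:\sigma\in\Delta_s\}.$$
The union of these sets is a $\delta$-net. Let $O$ be a weak\* neighbourhood of $v_\sigma$. By continuity, there is an initial segment $t\succeq s$ of $\sigma$ with $v_\tau\in O$ for all $\tau\in\Delta_t$. If $v_\tau\notin O$, then $\tau\notin\Delta_t$, and (2) gives
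$$(v_\sigma-v_\tau)(x_t)\ge3\delta/4-\delta/4=\delta/2 .$$
Thus $V_{s,q}$ is $\delta/4$-sharp. □

### 4.2. Spaces of density $\kappa$ containing $l_1(\kappa)$

Let $\kappa$ be an infinite cardinal, and let $X$ have density character $\kappa$ and contain an isomorphic copy of $l_1(\kappa)$. We call a set *small* if it is finite (for $\kappa=\aleph_0$) or countable (for $\kappa>\aleph_0$).

**Lemma 4.1.** *There are $\Lambda\ge1$, vectors $y_i\in B_X$ $(i\in\kappa)$ and a map $L:[-1,1]^\kappa\to\Lambda B_{X^*}$ with the following properties.*

*(i) $L(z)(y_i)=z_i$ for all $z$ and $i$.*

*(ii) For every $w\in X$ and $\gamma>0$ there is a small set $C\subset\kappa$ such that $|L(z)(w)-L(z')(w)|\le\gamma$ whenever $z$ and $z'$ agree on $C$.*

*Proof.* Choose $y_i\in B_X$ and $\Lambda\ge 1$ with $\sum|\alpha_i|\le\Lambda\|\sum\alpha_iy_i\|$ for all finite sums.

Suppose first that $\kappa>\aleph_0$. Let $\mu$ be the uniform product measure on $\{\pm1\}^\kappa$, with coordinate functions $r_i$. Since $L^\infty(\mu)$ is $1$-injective, there is an operator $Q:X\to L^\infty(\mu)$ with $\|Q\|\le\Lambda$ and $Qy_i=r_i$. Take an ultrafilter $\mathcal U$ on the finite subsets $S$ of $\kappa$ that contains every set $\{S:i\in S\}$, and define
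$$L(z)(w):=\lim_{S,\,\mathcal U}\int Qw\,\prod_{i\in S}(1+z_ir_i)\,d\mu .$$
The products are probability densities, so $\|L(z)\|\le\Lambda$, and (i) holds. The function $Qw$ depends only on a countable set $C$ of coordinates. Replacing $S$ by $S\cap C$ does not change the integral, which proves (ii).

Now let $\kappa=\aleph_0$. One could use Kalton's extension theorem for $l_1$ [13], but there is a direct argument. Fix a metric for the weak\* topology of $\Lambda B_{X^*}$. Call a compact subset $K$ *free beyond $m$* if every sequence of signs indexed by $i>m$ equals $(f(y_i))_{i>m}$ for some $f\in K$. By the Hahn-Banach theorem, $\Lambda B_{X^*}$ is free beyond every $m$.

If $K$ is free beyond $m$ and $i>m$, then both sets $\{f\in K:f(y_i)=\pm1\}$ are free beyond $i$. Moreover, $K$ has compact subsets of arbitrarily small diameter that are free beyond some $m'$. To see this, cover $K$ by finitely many compact subsets of the required diameter. The sets of sign sequences they realize are closed and cover a Cantor cube, so one of them contains a cylinder.

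Alternating these two operations, we obtain $i_1<i_2<\cdots$ and nested nonempty compact sets $K_s$, $s\in\{\pm1\}^n$, of diameter at most $1/n$, with $f(y_{i_n})=s_n$ on $K_s$. For $\omega\in\{\pm1\}^{\mathbb N}$ let $h_\omega$ be the point of $\bigcap_nK_{\omega|n}$. Rename $y_{i_n}$ as $y_n$ and put
$$L(z)(w):=\int h_\omega(w)\,d\mu_z(\omega),$$
where $\mu_z$ is the product measure whose coordinates have means $z_n$. Property (i) is clear. The continuous function $\omega\mapsto h_\omega(w)$ is uniformly within $\gamma/2$ of a function of finitely many coordinates, which gives (ii). □

**Lemma 4.2.** *Let $0<\theta<1$ and $M\in\mathbb N$. The unit sphere of the Euclidean space $\mathbb R^{M+1}$ contains sets $S_1,\dots,S_M$ such that every unit vector is within $6\theta$ of each $S_a$, and $\langle p,p'\rangle\le1-\theta^2/2$ whenever $p\in S_a$, $p'\in S_b$ and $a\ne b$.*

*Proof.* Let $P$ be a maximal $4\theta$-separated subset of the sphere. For $p\in P$ choose an orthonormal basis $e^p_1,\dots,e^p_M$ of $p^\perp$, and put $p_a:=\sqrt{1-\theta^2}\,p+\theta e_a^p$. Then $|p_a-p|\le3\theta/2$. The sets $S_a:=\{p_a:p\in P\}$ therefore have the first property, and they are at mutual distance at least $\theta$. □

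**Proposition 4.2.** *For $0<\delta\le1$ there are $c\in(0,1]$ and at most $\kappa$ many $c$-sharp subsets of $2B_{X^*}$ whose union is a $\delta$-net.*

*Proof.* Put $\lambda:=\delta/\Lambda$ and $\theta:=\lambda/26$.

*Step 1. Euclidean blocks.* Let $D$ be a dense subset of $B_X$ of cardinality $\kappa$, and enumerate its nonempty finite subsets as $(t_\alpha)_{\alpha<\kappa}$. Choose a small set $C_\alpha$ that satisfies Lemma 4.1(ii) for all $w\in t_\alpha$ with $\gamma=1/|t_\alpha|$.

Partition $[-2,2]^{t_\alpha}$ into finitely many cells, numbered $1,\dots,M_\alpha$, of diameter at most $1/|t_\alpha|$ in the maximum norm. Let $S_{\alpha,a}\subset H_\alpha:=\mathbb R^{M_\alpha+1}$ be the sets from Lemma 4.2.

Recursively choose pairwise disjoint sets $I_\alpha\subset\kappa$ of size $2^{M_\alpha+1}$ with
$$I_\alpha\cap C_\beta=\emptyset\quad\text{for }\beta\le\alpha. \tag{3}$$
This is possible because fewer than $\kappa$ indices are excluded at each step.

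Identify $I_\alpha$ with $\{\pm1\}^{M_\alpha+1}\subset H_\alpha$ and write $\mathbb E$ for the average over $\omega\in I_\alpha$. Define
$$J_\alpha:H_\alpha\to X,\qquad J_\alpha p:=\mathbb E\,\langle p,\omega\rangle y_\omega,\qquad R_\alpha:=J_\alpha^* .$$
Then $\|J_\alpha\|\le1$, and $R_\alpha L(z)=\mathbb E\,z_\omega\,\omega$ depends only on the restriction of $z$ to $I_\alpha$. The compact convex set of all these vectors has the support function $p\mapsto\mathbb E|\langle p,\omega\rangle|$, which is at least $|p|/2$ by Khintchine's inequality. Consequently,
$$\text{a suitable choice of $z$ on $I_\alpha$ gives $\lambda R_\alpha L(z)$ any prescribed value of norm at most }13\theta. \tag{4}$$

*Step 2. Types.* Let $f\in B_{X^*}$. Let $j$ be the least positive integer for which there is a finite set $s\subset D$ with $|R_\alpha f|\le j\theta$ whenever $t_\alpha\supset s$. Fix such an $s$ and call $(j,s)$ the *type* of $f$. There are at most $\kappa$ types. Put $\rho:=j\theta\in[\theta,2]$ and
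$$A(f):=\{\alpha:\ t_\alpha\supset s,\ |R_\alpha f|\ge\rho-\theta\}.$$
Every finite subset of $D$ is contained in some $t_\alpha$ with $\alpha\in A(f)$. This is trivial for $j=1$ and follows from minimality for $j>1$.

*Step 3. The perturbation.* We define $z=z(f)\in[-1,1]^\kappa$ by recursion over the blocks, setting $z=0$ outside $\bigcup_{\alpha\in A(f)}I_\alpha$.

For $\alpha\in A(f)$, let $z^\alpha$ agree with $z$ on the earlier blocks and vanish elsewhere. Let $a_\alpha(f)$ be the number of the cell containing
$$\big((f+\lambda L(z^\alpha))(w)\big)_{w\in t_\alpha}.$$
Since $\rho-\theta\le|R_\alpha f|\le\rho$, there is $p_\alpha(f)\in S_{\alpha,a_\alpha(f)}$ with
$$|\rho\,p_\alpha(f)-R_\alpha f|\le6\theta\rho+\theta\le13\theta .$$
By (4), we can define $z$ on $I_\alpha$ so that $R_\alpha(f+\lambda L(z))=\rho\,p_\alpha(f)$.

When the recursion is complete, put $v_f:=f+\lambda L(z(f))$. Then $\|v_f-f\|\le\delta$. By (3), $z$ and $z^\alpha$ agree on $C_\alpha$. The choice of $C_\alpha$ and of the cells therefore gives
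$$\alpha\in A(f)\cap A(f'),\quad a_\alpha(f)=a_\alpha(f')\quad\Longrightarrow\quad|(v_f-v_{f'})(w)|\le3/|t_\alpha|\ \text{ for }w\in t_\alpha. \tag{5}$$

*Step 4. Sharpness.* Let $V$ consist of the functionals $v_f$ with $f$ of a fixed type $(j,s)$. Take $v_f\in V$ and a weak\* neighbourhood $O$ of it. Since $V$ is bounded and $D$ is infinite and dense in $B_X$, Step 2 yields $\alpha\in A(f)$ with
$$\{g\in V:|(g-v_f)(w)|\le3/|t_\alpha|\text{ for all }w\in t_\alpha\}\subset O .$$
Put $u:=J_\alpha p_\alpha(f)\in B_X$. Then $v_f(u)=\rho$.

Let $f'$ be of the same type, with $v_{f'}\notin O$. If $\alpha\notin A(f')$, then $z(f')$ vanishes on $I_\alpha$, so $v_{f'}(u)\le|R_\alpha f'|<\rho-\theta$. If $\alpha\in A(f')$, then $a_\alpha(f')\ne a_\alpha(f)$ by (5), and
$$v_{f'}(u)=\rho\,\langle p_\alpha(f'),p_\alpha(f)\rangle\le\rho-\theta^3/2 .$$
Hence $V$ is $c$-sharp with $c=\theta^3/2$. □

For $\kappa=\aleph_0$, this settles the case of separable spaces containing $l_1$.

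### 4.3. The Banach space $l_\infty$

Here Proposition 4.2 gives continuum many sharp sets. We merge them by attaching biorthogonal labels, in the spirit of the renormings in [11].

**Proposition 4.3.** *Let $X=l_\infty$ and $0<\delta\le1$. There are countably many sharp sets whose union is a $2\delta$-net.*

*Proof.* The space $l_\infty$ has density character $\mathfrak c=2^{\aleph_0}$ and contains $l_1(\mathfrak c)$. Let $(V_\gamma)_{\gamma\in\Gamma}$, with $|\Gamma|\le\mathfrak c$, be the $c$-sharp sets from Proposition 4.2.

Partition $\mathbb N$ into infinite sets $\mathbb N_1,\mathbb N_2,\dots$. In each $\mathbb N_j$ choose an almost disjoint family $(A_{j,\gamma})_{\gamma\in\Gamma}$ of infinite sets. Let $e_{j,\gamma}$ be the indicator of $A_{j,\gamma}$, and let $e^*_{j,\gamma}$ be the limit along a free ultrafilter containing $A_{j,\gamma}$. For fixed $j$ these systems are biorthogonal. By disjointness of the sets $\mathbb N_j$,
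$$\sum_j\sup_\gamma|g(e_{j,\gamma})|\le\|g\|\quad\text{for all }g\in X^*. \tag{6}$$
Put $\tau:=\delta/12$, $\beta:=\tau c/4$ and
$$W_j:=\bigcup_{\gamma\in\Gamma}\Big\{v+\delta e^*_{j,\gamma}:\ v\in V_\gamma,\ \sup_{\gamma'}|v(e_{j,\gamma'})|\le\beta\Big\}.$$
By (6), $\bigcup_jW_j$ is a $2\delta$-net.

Let $\hat v=v+\delta e^*_{j,\gamma}\in W_j$, and let $O$ be a weak\* neighbourhood of $\hat v$. Choose $u\in B_X$ by the sharpness of $V_\gamma$ at $v$ for the neighbourhood $O-\delta e^*_{j,\gamma}$. Put $\hat u:=e_{j,\gamma}+\tau u$, and consider $\hat g=g+\delta e^*_{j,\gamma'}\in W_j\setminus O$.

If $\gamma'=\gamma$, then $(\hat v-\hat g)(\hat u)\ge\tau c-2\beta=\tau c/2$. If $\gamma'\ne\gamma$, then $\|\hat v-\hat g\|\le6$ gives $(\hat v-\hat g)(\hat u)\ge\delta-2\beta-6\tau\ge\tau c/2$. Since $\|\hat u\|\le2$, the set $W_j$ is sharp. □

Propositions 4.1–4.3 and Theorem 2.1 complete the proof of Theorem 4.1.

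**Example 4.1.** The spaces $c_0$, $c$, $l_p$ and $L^p_{[0,1]}$ ($1<p<\infty$) have equivalent densely solid norms. The spaces $l_1$, $L^1_{[0,1]}$, $C_{[0,1]}$, $l_\infty$ and $L^\infty_{[0,1]}$ have equivalent densely reproducing norms, but no densely solid ones. For the last two, recall that they are isomorphic [16]. Under any equivalent norm they have at most $\mathfrak c$ solid cones, whereas their dual has density character $2^{\mathfrak c}$.

**Remark 4.1.** Weak\*-unitaries are strongly extreme points of the dual ball; see [1] and [12, Lemma 2.3]. For $X=l_1$ we thus obtain a dual norm on $l_\infty$ whose strongly extreme points are dense in the sphere. No equivalent norm on $l_\infty$ makes all points of the sphere strongly extreme [10].

## 5. Limits to the abundance of reproducing BP cones

In this section, we show that the conclusion of Theorem 4.1 cannot be strengthened in two natural ways, and that it does not hold in all Banach spaces.

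### 5.1. Arbitrary Banach spaces

Consider the norm closed sets
$$U_n:=\Big\{\ell\in S_{X^*}:\ \|\ell+h\|+\|\ell-h\|\ge2+\tfrac1n\operatorname{dist}(h,\mathbb R\ell)\ \text{ for all }h\in X^*\Big\}.$$

**Lemma 5.1.** *If $C(\ell)$ is reproducing, then $\ell\in U_n$ for some $n$.*

*Proof.* Let $F:=F_{B_X}(\ell)$. Then $\ker\ell=\bigcup_mm(F-F)$. By Baire's theorem, $\operatorname{cl}(F-F)$ contains $\frac1nB_X\cap\ker\ell$ for some $n$. For $x,y\in F$ we have $\|\ell+h\|+\|\ell-h\|\ge2+h(x-y)$. Take the supremum, and note that the norm of $h$ on $\ker\ell$ equals $\operatorname{dist}(h,\mathbb R\ell)$. □

**Theorem 5.1.** *In every Banach space of dimension at least two, the following hold.*

*(i) The functionals $\ell$ with a reproducing cone form a meagre subset of $S_{X^*}$.*

*(ii) The functionals $\ell$ whose cone is nontrivial and not reproducing are dense in $S_{X^*}$.*

*Proof.* (i) Each point of $S_{X^*}$ lies in a two-dimensional subspace of $X^*$. The smooth points of its unit circle are dense in that circle and lie outside $U_n$ (compare [12, Proposition 2.7]). Hence each $U_n$ is nowhere dense.

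(ii) Suppose that every nontrivial cone $C(\ell)$, with $\ell$ in a nonempty relatively open set $\Omega\subset S_{X^*}$, is reproducing. Let
$$G:=\{(x,\ell):\ell\in\Omega,\ x\in C(\ell)\setminus\{0\}\},\qquad A:=\{(x,\ell)\in G:x\notin\operatorname{int}C(\ell)\},$$
with the product of the norm topologies. A point of $\operatorname{int}C(\ell)$ belongs to no other cone $C(\ell')$. Thus $A$ is closed in the completely metrizable space $G$. It is nonempty by the Bishop-Phelps theorem and the connectedness of $X\setminus\{0\}$.

By Lemma 5.1 and Baire's theorem, there are $(x_0,\ell_0)\in A$, $n\in\mathbb N$ and $0<\rho<1$ such that
$$(x,\ell)\in A,\quad\|x-x_0\|<\rho,\quad\|\ell-\ell_0\|<\rho\quad\Longrightarrow\quad\ell\in U_n. \tag{7}$$
Rescaling and decreasing $\rho$, we may assume that $\|x_0\|=1$ and that $\Omega$ contains the $\rho$-neighbourhood of $\ell_0$ in $S_{X^*}$.

Implication (7) remains true with $G$ in place of $A$. Indeed, $x_0$ is not interior to any cone $C(\ell)$. So if $x\in\operatorname{int}C(\ell)$, the segment $[x,x_0]$ contains a boundary point of $C(\ell)$, to which (7) applies.

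Let $0<\varepsilon<\rho$ and $0<s<\min\{\rho/4,1/8\}$. Choose $y\notin C(\ell_0)$ with $\|y-x_0\|\le\varepsilon^2$, and $g\in S_{X^*}$ with $g(y)=\|y\|$. Then $k:=g-\ell_0$ is nonzero and $k(x_0)\le0\le k(y)$. It follows that $|k(x_0)|\le\varepsilon^2\|k\|$.

Hence $h:=\ell_0+sk\in B_{X^*}$ is an $s\varepsilon^2\|k\|$-subgradient of the norm at $x_0$. The Brøndsted-Rockafellar theorem [4] gives a point $x$ and a subgradient $\ell$ of the norm at $x$ with
$$\|x-x_0\|\le\varepsilon,\qquad\|\ell-h\|\le s\varepsilon\|k\| .$$
In particular, $\|\ell-\ell_0\|\le4s<\rho$. So $(x,\ell)\in G$, and $\ell\in U_n$.

Both functionals $h\pm sk$ lie on the segment $[\ell_0,g]$, whence $\|\ell\pm sk\|\le1+s\varepsilon\|k\|$. The definition of $U_n$ now gives
$$d:=\operatorname{dist}(k,\mathbb R\ell)\le2n\varepsilon\|k\| .$$
On the other hand, let $\|k-a\ell\|=d$. Evaluating at $x_0$, where $\ell(x_0)\ge1/2$, we get $|a|\le2d+2\varepsilon^2\|k\|$. Therefore
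$$\|k\|\le d+|a|\le(6n\varepsilon+2\varepsilon^2)\|k\|,$$
which is impossible for small $\varepsilon$. □

### 5.2. The Banach space $l_1(\Gamma)$

**Theorem 5.2.** *Let $\Gamma$ be uncountable. For every equivalent norm on $l_1(\Gamma)$ there are a countable set $A\subset\Gamma$ and a nonempty relatively open subset $\Omega$ of the dual sphere such that $C(\ell)\subset l_1(A)$ for all $\ell\in\Omega$. In particular, no equivalent norm on $l_1(\Gamma)$ is densely reproducing.*

*Proof.* Let $B$ be the new ball. Distances are measured in the usual norm. Let $\mathcal Q$ be the set of finitely supported rational vectors. For $u\in\mathcal Q$ and rational $t,\varepsilon>0$, put
$$\mathcal F(u,t,\varepsilon):=\{y\in\mathcal Q:\|y\|_1=t,\ \operatorname{dist}(u+y,B)\le\varepsilon\}.$$
Choose a maximal disjointly supported subfamily. Let $\mathcal G(u,t,\varepsilon)$ be this subfamily if it is finite, and a countably infinite part of it otherwise. A closure argument in countably many steps gives a countable set $A$ such that, whenever $u$ is supported in $A$, so are all members of every $\mathcal G(u,t,\varepsilon)$.

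Enumerate the triples with $\operatorname{supp}u\subset A$ for which $\mathcal G(u,t,\varepsilon)$ is infinite. Recursively select $y(u,t,\varepsilon)\in\mathcal G(u,t,\varepsilon)$ with pairwise disjoint supports. Let $f\in l_\infty(\Gamma)$ equal the sign of each selected vector on its support, and let $f$ vanish elsewhere.

Suppose that $\|g-f\|_\infty<1/4$ and that some $x\in F_B(g)$ has $t_0:=\|x\mathbf 1_{\Gamma\setminus A}\|_1>0$. Fix a rational $\varepsilon\in(0,t_0/9)$. Choose $u,y_0\in\mathcal Q$, supported in $A$ and in $\Gamma\setminus A$ respectively, with $\|x-u-y_0\|_1\le\varepsilon$. Then $t:=\|y_0\|_1\ge t_0-\varepsilon$.

The vector $y_0$ belongs to $\mathcal F(u,t,\varepsilon)$ and is disjoint from all members of $\mathcal G(u,t,\varepsilon)$. By maximality, $\mathcal G(u,t,\varepsilon)$ is infinite. For $y:=y(u,t,\varepsilon)$ we have $g(y)\ge3t/4$, while $g(y_0)\le t/4$. Since $\|g\|_\infty\le2$,
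$$N_B(g)\ge g(u+y)-2\varepsilon\ge g(x)+t/2-4\varepsilon>g(x),$$
a contradiction. Hence $F_B(g)\subset l_1(A)$, and we may take $\Omega:=\{g/N_B(g):g\ne0,\ \|g-f\|_\infty<1/4\}$. □

## Conclusion

After an arbitrarily small change of the norm, the density theorem of [9] holds with "reproducing" in place of "nontrivial" in every separable space and in $l_\infty$. It holds with "solid" exactly in the spaces that can be renormed to have the Mazur intersection property. In dimension at least two, the reproducing cones remain exceptional in the sense of category, and they never exhaust the nontrivial ones. We have not characterized the nonseparable spaces that admit a densely reproducing norm. In particular, we do not know whether all weakly compactly generated spaces do.
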